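# A Short Proof of Rewritability for Connected Domain Restricted and Connected Linear Rules with Disconnected Disjunction

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short, self-contained proof of a theorem of Matos Alfonso and Stamou. It states that a finite set of rules with disconnected disjunction is a finite unification set if all its rules are connected domain restricted, or if all are connected linear. The original proof analyses a backward chaining calculus for disjunctive rules and depends on the completeness of that calculus. We use two elementary lemmas about models instead. In a fixed model, one disjunct of each rule suffices. Moreover, applying a rule preserves the property that every small set of atoms obtained so far is true in that model. One argument covers both classes, and it describes a rewriting that can be computed.

## 1 Introduction

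Query rewriting turns a question about data and rules into a question about the data alone. Given a rule set $\mathcal R$ and a union of conjunctive queries (UCQ) $\mathcal Q$, one looks for a finite UCQ that a fact $\mathcal D$ entails exactly when $\mathcal R,\mathcal D\models\mathcal Q$. If this is possible for every $\mathcal Q$, then $\mathcal R$ is a *finite unification set* (*fus*).

Matos Alfonso and Stamou [1] defined *connected domain restricted* (*cdr*) and *connected linear* (*clr*) rules. They showed that each class has the *fus* property in the absence of disjunction [1, Theorems 9 and 10]. Their main result extends both statements to rules with *disconnected disjunction* [1, Theorem 12].

We prove that result directly from the definition of entailment. Call a set of atoms *small* if it has at most $k$ variables (for *cdr* rules) or at most $k$ atoms (for *clr* rules), where $k$ is large enough for the rule bodies and the queries. We show that whether $\mathcal R,\mathcal D\models\mathcal Q$ depends only on which small queries $\mathcal D$ entails. There are finitely many small queries, so a finite rewriting follows.

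**Related Work.** The *fus* property and domain restricted rules are due to Baget et al.; see [2]. König et al. [3] study piece-based rewriting for existential rules. Complete rewriting procedures for disjunctive rules were given by Matos Alfonso, Chortaras and Stamou [4] and by Leclère, Mugnier and Pérution-Kihli [5]. The proof in [1], which builds on [4], is the only earlier proof of the theorem that we know.

Our ingredients have clear precedents. The choice of what to count, variables for *cdr* rules and atoms for *clr* rules, comes from [1]. Lemma 1 is an instance of the splitting of clauses into variable-disjoint parts, familiar from theorem proving [6]. The chase is classical [7], and Calì, Gottlob and Lukasiewicz [8] used it to prove that linear rules are rewritable. Ostropolski-Nalewaja et al. [9, Section 7] obtain rewritings for *local* rule sets by listing the witnesses of bounded size, and our last step is of the same kind. What we add is the combination of these ideas through an invariant relative to one fixed model. None of the cited results is assumed in our proofs.

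**Paper Structure.** Section 2 fixes the notation and recalls the rule classes. Subsections 3.1 and 3.2 contain the two lemmas, and Subsection 3.3 proves the theorem. Section 4 compares the two proofs, shows how to compute the rewriting, and examines the hypotheses. Section 5 concludes.

## 2 Preliminaries

### 2.1 Sets of Atoms and Connected Components

We use first-order logic without equality or function symbols, so a *term* is a variable or a constant. For a set $F$ of atoms, $\mathit{vars}(F)$ is its set of variables and $F\theta$ is its image under a substitution $\theta$.

An *assignment* $g$ in a structure $M$ maps the variables to elements of $M$. It *satisfies* $F$ if it makes every atom of $F$ true. We say that $F$ is *true in* $M$, and write $M\models F$, if some assignment satisfies $F$. The assignment $g\circ\theta$ sends $X$ to the value of $X\theta$ under $g$. It satisfies $F$ iff $g$ satisfies $F\theta$.

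A possibly infinite set $N$ of atoms defines a structure $\langle N\rangle$. Its elements are all the terms, each constant denotes itself, and its true atoms are the members of $N$. For finite $F$, we have $\langle N\rangle\models F$ iff $F\theta\subseteq N$ for some substitution $\theta$ of the variables of $F$. Such a $\theta$ is a *match* of $F$ in $N$.

The *connected components* of $F$ are the classes of the least equivalence relation on $F$ that relates any two atoms with a common variable. Different components have no variable in common, so assignments can be *mixed*. That is, given a satisfying assignment for each component, there is an assignment that agrees with each of them on the variables of its component, and it satisfies $F$.

### 2.2 Disjunctive Existential Rules

*Facts* and *conjunctive queries* (CQs) are finite sets of atoms, read as existentially closed conjunctions. As in [1], queries are Boolean. A fact entails a CQ iff the CQ has a match in it. A UCQ is a finite disjunction of CQs, and we write disjunctions in square brackets.

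A *rule* has the form
$$B\to[H_1,\dots,H_m],$$
where the *body* $B$ and the *disjuncts* $H_j$ are finite sets of atoms. Its variables outside $B$ are *existential*. An assignment $g$ *extends to* $H_j$ if some assignment that agrees with $g$ on $\mathit{vars}(B)$ satisfies $H_j$. This depends only on the values of $g$ on $\mathit{vars}(B)\cap\mathit{vars}(H_j)$. The rule is true in $M$ if every assignment satisfying $B$ extends to some $H_j$. When $m=1$ we write $B\to H$ and speak of an *existential rule*. Rule sets are finite.

A UCQ $\mathcal Q'$ is a *complete UCQ-rewriting* of $\mathcal Q$ with respect to $\mathcal R$ if, for every fact $\mathcal D$,
$$\mathcal R,\mathcal D\models\mathcal Q\quad\text{iff}\quad\mathcal D\models\mathcal Q'.\tag{1}$$
The set $\mathcal R$ is a *fus* if every UCQ has such a rewriting. A negative constraint $B\to\bot$ can be removed from $\mathcal R$ by adding the CQ $B$ to $\mathcal Q$, so we assume $m\ge1$ without loss of generality.

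Say that a component of the body *meets* a head atom, or a set of head atoms, if they have a variable in common.

**Definition 1** ([1, Definitions 4–6]). A rule

- is *cdr* if each head atom contains all the variables of every body component that meets it;
- is *clr* if each head atom is met by at most one body component, and any such component is a single atom;
- has *disconnected disjunction* if each body component meets at most one disjunct.

Every existential rule satisfies the third condition.

## 3 Rewritability

### 3.1 Choosing One Disjunct

In general, the disjunct that makes a rule true varies with the assignment of the body. Under disconnected disjunction it can be chosen once for the whole model.

**Lemma 1.** *If a rule $B\to[H_1,\dots,H_m]$ with disconnected disjunction is true in $M$, then $B\to H_j$ is true in $M$ for some $j$.*

*Proof.* Otherwise, for each $j$, some assignment $g_j$ satisfies $B$ and does not extend to $H_j$. Mix these assignments, using $g_j$ on the components that meet $H_j$ and $g_1$ on the components that meet no disjunct. The result satisfies $B$, and for every $j$ it agrees with $g_j$ on $\mathit{vars}(B)\cap\mathit{vars}(H_j)$. Hence it extends to no disjunct, a contradiction. ∎

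**Example 1.** The rule $a(X),b(Y)\to[c(X),d(Y)]$ says that every $a$ is a $c$, or every $b$ is a $d$.

A *selection* of $\mathcal R$ is a set of existential rules obtained by keeping one disjunct of each rule. Every selection entails $\mathcal R$. If the rules of $\mathcal R$ are *cdr* (*clr*), then so are those of its selections.

### 3.2 Applying One Rule

Fix a natural number $k$ and one of the two cases, *cdr* or *clr*.

**Definition 2.** A finite set of atoms is *small* if it has at most $k$ variables (*cdr* case) or at most $k$ atoms (*clr* case). A fact $F$ *holds locally* in $M$ if every small subset of $F$ is true in $M$.

Different subsets may be satisfied by different assignments. Note that the image of a small set under a substitution is small.

To *apply* a rule $B\to H$ to a match $\theta$ of $B$ in $F$, extend $\theta$ by sending the existential variables to distinct variables that do not occur in $F$, and form $F\cup H\theta$.

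**Lemma 2.** *Let $B\to H$ be a cdr (clr) existential rule that has a small body and is true in $M$. If $F$ holds locally in $M$, then so does the result $F\cup H\theta$ of any application of the rule.*

*Proof.* Let $S\subseteq F\cup H\theta$ be small. Form $H_0\subseteq H$ by choosing one preimage under $\theta$ for each atom of $S\setminus F$. Let $B_0$ be the union of the components of $B$ that meet $H_0$. Compare
$$S=(S\cap F)\cup H_0\theta\qquad\text{with}\qquad T=(S\cap F)\cup B_0\theta .$$
In the *cdr* case, $\mathit{vars}(B_0)\subseteq\mathit{vars}(H_0)$, so $\mathit{vars}(T)\subseteq\mathit{vars}(S)$. In the *clr* case, $|B_0|\le|H_0|=|S\setminus F|$, so $|T|\le|S|$. Thus $T$ is a small subset of $F$, and so is $B\theta$. Choose assignments in $M$: $g$ satisfying $T$, and $f$ satisfying $B\theta$.

Mix $g\circ\theta$ on $B_0$ with $f\circ\theta$ on $B\setminus B_0$. The result satisfies $B$. Since the rule is true in $M$, some assignment $h$ satisfies $H$ and agrees with $g\circ\theta$ on $\mathit{vars}(B_0)$.

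Now redefine $g(Z\theta):=h(Z)$ for each existential variable $Z$. The variables $Z\theta$ are distinct and do not occur in $F$. Hence $g$ still satisfies $S\cap F$, and $g\circ\theta$ is unchanged on $\mathit{vars}(B_0)$. Every variable of $H_0$ is existential or occurs in $B_0$, so $g\circ\theta$ now agrees with $h$ on $\mathit{vars}(H_0)$. Therefore $g$ also satisfies $H_0\theta$, and $M\models S$. ∎

### 3.3 The Rewriting

**Theorem 3** ([1, Theorem 12]). *Let $\mathcal R$ be a finite set of rules with disconnected disjunction. If all its rules are cdr, or all its rules are clr, then $\mathcal R$ is a fus.*

*Proof.* Let $\mathcal Q$ be a UCQ. Choose $k$ so that all rule bodies and all CQs of $\mathcal Q$ are small.

We may work in the finite signature of $\mathcal R$ and $\mathcal Q$. Indeed, for $\mathcal Q'$ in this signature, neither side of (1) changes if we delete the atoms of $\mathcal D$ with other predicates and replace its other constants by distinct new variables.

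Up to renaming of variables, there are then finitely many small sets. Choose representatives $P_1,\dots,P_n$ with pairwise disjoint variables, and put
$$\mathcal Q'=[\,G \;:\; G\text{ is a union of some of the }P_i\text{, and }\mathcal R,G\models\mathcal Q\,].\tag{2}$$
The empty union is allowed. By construction, $\mathcal D\models\mathcal Q'$ implies $\mathcal R,\mathcal D\models\mathcal Q$.

Conversely, suppose that $\mathcal R,\mathcal D\models\mathcal Q$. Let $\mathcal D^*$ be the union of the $P_i$ that $\mathcal D$ entails. Then $\mathcal D\models\mathcal D^*$, so it suffices to prove $\mathcal R,\mathcal D^*\models\mathcal Q$.

Let $M$ be a model of $\mathcal R$ and $\mathcal D^*$. Every small subset of $\mathcal D$ has a renamed copy in $\mathcal D^*$, so $\mathcal D$ holds locally in $M$. By Lemma 1, some selection $\mathcal R'$ is true in $M$.

Starting from $\mathcal D$, chase with $\mathcal R'$ in rounds. In each round, apply every rule to each of the finitely many matches of its body present at the start of the round, one application at a time. By Lemma 2, every fact reached in this way holds locally in $M$. Let $N$ be the union of these facts. Each match of a body in $N$ is treated in some round, so $\langle N\rangle$ is a model of $\mathcal D$ and $\mathcal R'$. Hence it is a model of $\mathcal R$, and therefore of $\mathcal Q$.

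Thus $Q\theta\subseteq N$ for some CQ $Q$ of $\mathcal Q$ and some $\theta$. The set $Q\theta$ is small and, being finite, lies in one of the facts reached. So $M\models Q\theta$, and $M\models\mathcal Q$. ∎

Theorems 9 and 10 of [1] are the special cases in which every rule has one disjunct.

## 4 Discussion

The proof is now complete, and nothing in this section is needed for it.

### 4.1 Comparison with Backward Chaining

The argument in [1] has four parts:

1. a rewriting calculus that generates both queries and rules, whose completeness is obtained from the resolution results of [4];
2. a bound on the connected components of the generated queries, for each of the two classes;
3. preservation of disconnected disjunction and of the *cdr* or *clr* condition in the generated rules;
4. a bound on the bodies of those rules, which yields termination.

The counting idea of part 2 survives as the comparison of $S$ and $T$ in Lemma 2. The passage from $S$ to $T$ resembles a piece-based rewriting step [3], but it involves no unification, because $\theta$ is already given. The short chase argument takes the place of the calculus and its completeness theorem. Parts 3 and 4 disappear, since no rule body is ever changed.

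Avoiding unification also removes a difficulty in part 2. With the rule $a(X)\to c(X)$, one rewriting step turns
$$c(U),\,s(U,V),\,c(W),\,t(W,Z)\qquad\text{into}\qquad a(X),\,s(X,V),\,t(X,Z).$$
Two components have merged into a larger one. A backward argument has to control such steps, whereas Lemma 2 never meets them.

### 4.2 Computing the Rewriting

Theorem 3, like [1, Theorem 12], asserts that a rewriting exists. The proof in [1] goes through a particular algorithm, which we do not analyse. Our argument supplies an algorithm of its own, for which we claim no efficiency.

**Proposition 4.** *Given $\mathcal R$ as in Theorem 3 and a UCQ $\mathcal Q$, the rewriting (2) can be computed.*

*Proof.* There are at most $2^n$ candidates in (2), so it suffices to decide $\mathcal R,\mathcal D\models\mathcal Q$ for a given fact $\mathcal D$. By Lemma 1, this holds iff $\mathcal R',\mathcal D\models\mathcal Q$ for every selection $\mathcal R'$.

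Fix $\mathcal R'$, and let $F^+$ be the result of one chase round on $F$. Compute
$$G_0=\mathcal D^*,\qquad G_{i+1}=(G_i^+)^*.$$
These are increasing unions of the $P_j$. Within $n$ steps we therefore reach a fact $G$ with $(G^+)^*=G$. We claim that $\mathcal R',\mathcal D\models\mathcal Q$ iff $G\models\mathcal Q$, which is decidable.

By induction, $\mathcal R',\mathcal D\models G_i$ for all $i$. This gives the implication from right to left.

For the other implication, put $M=\langle G\rangle$. Since $\mathcal D^*\subseteq G$, the fact $\mathcal D$ holds locally in $M$. The rules of $\mathcal R'$ need not be true in $M$, but the conclusion of Lemma 2 still holds for them. Indeed, the mixed assignment in its proof gives a match of $B$ in $G$, so it extends to $H$ in $\langle G^+\rangle$. As $G\subseteq G^+$, the rest of that proof shows $\langle G^+\rangle\models S$. Since $S$ is small, a renamed copy of it lies in $(G^+)^*=G$, and so $M\models S$. The last two paragraphs of the proof of Theorem 3 now show that $\mathcal R',\mathcal D\models\mathcal Q$ implies $M\models\mathcal Q$, that is, $G\models\mathcal Q$. ∎

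### 4.3 The Role of the Hypotheses

Lemma 1 does not use the *cdr* or *clr* condition, so it applies to other rewritable classes too.

**Corollary 5.** *A finite set of rules with disconnected disjunction is a fus if each of its selections is a fus.*

*Proof.* By Lemma 1, $\mathcal R,\mathcal D\models\mathcal Q$ iff $\mathcal R',\mathcal D\models\mathcal Q$ for every selection $\mathcal R'$. Take the conjunction of complete rewritings for the finitely many selections. Renaming variables apart and distributing turns it into a UCQ. ∎

On the other hand, the two classes cannot be mixed freely in Theorem 3, even without disjunction.

**Example 2.** The rule $e(X,Y),a(Y)\to t(X,Y)$ is *cdr*, and the rule $t(X,Y)\to a(X)$ is *clr*. Together with these rules, the fact
$$b(c_0),\ e(c_0,c_1),\ \dots,\ e(c_{\ell-1},c_\ell),\ a(c_\ell)$$
entails the CQ $a(X),b(X)$, and no proper subset of the fact does. A complete rewriting would therefore contain a CQ with at least $\ell+2$ atoms for every $\ell$, so it cannot be finite.

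## 5 Conclusion

For finite sets of *cdr* rules, and for finite sets of *clr* rules, with disconnected disjunction, query entailment is determined by the small queries that the data entail. The proof mixes assignments across body components twice: once to fix a disjunct, and once to show that a rule application preserves local truth. This yields the theorem of Matos Alfonso and Stamou in full, with a computable rewriting and without a rewriting calculus.
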